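# Private Sequential Learning with Limited Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private sequential learning model of Tsitsiklis, Xu, and Xu, a learner locates an unknown value to accuracy $\epsilon$, while an adversary who sees only her queries must be left with $L$ candidates at resolution $\delta$. Their efficient strategy is randomized, and they leave open whether a deterministic one can be comparably efficient. We show that it cannot, and determine the tradeoff: with $b$ random bits, the query complexity is $\log(1/\epsilon)+(L-1)(\log(\delta/\epsilon)-b)^+$, up to an additive $O(L)$. Hyperplane queries in dimension $d\ge2$ behave differently. For $\delta\le1/L$, the deterministic complexity is $(d+1+o(1))\log(1/\epsilon)$ regardless of $L$, and for larger $L$ the coefficient climbs in unit steps. The lower bounds also hold with unlimited randomness, if the adversary may discard candidates of low likelihood.

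## 1. Introduction

A decision maker who gathers information adaptively reveals, through her later questions, the answers to her earlier ones. She can defend herself with additional questions or with private randomness. This paper studies the rate at which one resource can replace the other.

We work in the model of Tsitsiklis, Xu, and Xu (2021), henceforth TXX. A *learner* wants to estimate a *true value* $v^*\in[0,1)$ within $\epsilon/2$, by asking whether it lies above or below points of her choice. An *adversary* knows her strategy and sees her queries, but not the responses. The strategy is private if the values consistent with the queries can never be covered by fewer than $L$ intervals of length $\delta$.

TXX show that privacy costs at most about $2L$ extra queries. Their learner first tests $L$ tiny intervals, and if one of them contains $v^*$, she uses random bits to fake a search elsewhere. They remark that no comparable deterministic strategy is known. Is the randomness necessary? What is one random bit worth? Does the answer depend on the dimension?

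### 1.1 Motivating Examples

*Example 1: a reproducible procedure.* A firm runs price experiments with software whose code and seed are open to inspection. To a competitor, this learner is deterministic. If part of the seed stays secret, only that part protects her.

*Example 2: a skeptical adversary.* Under the strategy of TXX, a decoy explains the observed queries with probability of order $\epsilon$, and an adversary may ignore so weak an explanation. TXX therefore propose counting only candidates that produce the queries with probability above a confidence level $\xi$, and ask for strategies suited to each $\xi$. We find that this restriction has essentially the same cost as limiting the learner to $\log(1/\xi)$ bits.

### 1.2 Preview of the Main Results

Logarithms have base 2. We write $a^+=\max\{a,0\}$ and $\lambda=\log(1/\epsilon)$.

1. For a scalar, each random bit saves $L-1$ queries, up to an overall additive $O(L)$, until the learner has $\log(\delta/\epsilon)$ bits. A deterministic learner needs about $L\lambda$ queries.
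2. For hyperplane queries in dimension $d\ge2$, with $\delta\le1/L$, the complexity is $d\lambda+(\lambda-b)^++o(\lambda)$. Thus, when $L\ge4$, a deterministic learner needs *fewer* queries for a point in the plane than for a point on the line.
3. More generally, if $\delta^{1-r}\ll L\le\lfloor1/\delta\rfloor^r$ and $r<d$, the complexity is approximately $d\lambda+(r\lambda-b)^+$.

### 1.3 Related Work

With unlimited randomness, Xu, Xu, and Yang (2021) show that the scalar complexity is $\max\{\lambda+L,\ \log(\delta/\epsilon)+2L\}$, up to an additive constant. They also treat coordinate queries in higher dimensions. Their term "deterministic setting" refers to the true value; the learner is randomized. For general hyperplanes, TXX (Appendix C) give the volume lower bound $d\lambda$ and note the difficulty of improving it. Sun and Zhou (2026) study a variant with noisy responses.

Xu (2018) proves a lower bound of about $L\lambda$ in the Bayesian variant, and also considers hyperplanes there. These bounds do not apply to our problem, because the decoys of a deterministic strategy may have negligible prior probability. We borrow from that work the idea of counting queries within blocks of length $\delta$.

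Randomness has recently been studied as a resource in differential privacy (Ghentiyala et al. 2026) and adaptive data analysis (Cohen et al. 2026). Drawing random bits from the input, as we do in Section 6.2, is a familiar idea in derandomization (Goldreich and Wigderson 2002).

### 1.4 Organization

Sections 2 and 3 give the definitions, and Section 4 states the results. Section 5 recalls two strategies of TXX. Section 6 proves the upper bounds, Sections 7 and 8 prove the lower bounds, and Section 9 concludes.

## 2. The Model

The true value lies in $[0,1)^d$. A query is a nonzero affine function $h$, and its response is $\mathbb I(h(v^*)\ge0)$. When $d=1$, queries have the form $h(v)=v-q$, and we identify them with points $q\in[0,1)$.

### 2.1 Learner Strategy

A strategy of length $N$ chooses each of $N$ queries, and finally an estimate, as a function of the preceding responses and a seed. The seed is uniform on a finite set. The strategy *uses $b$ bits*, for an integer $b\ge0$, if this set has at most $2^b$ elements. It is *accurate* if the estimate is always within $\epsilon/2$ of $v^*$ in the $\ell_\infty$ norm.

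We allow repeated queries. This does not affect the upper bounds, since a repetition can be replaced by a fresh query, chosen by a fixed rule, whose response is ignored.

### 2.2 Information Available to the Adversary

The adversary knows the strategy and observes the *transcript* $\bar q$, the ordered list of queries. Let $P_x(\bar q)$ be the probability of $\bar q$ when $v^*=x$, and let $M(\bar q)=\max_xP_x(\bar q)$. We consider only transcripts with $M(\bar q)>0$, of which there are finitely many.

A *cell* of $\bar q$ is a maximal set of points that give identical responses to its queries. Cells are convex. There are at most $(N+1)^d$ of them, by the standard bound on the number of patterns formed by $N$ halfspaces.

For each seed, either all points of a cell produce $\bar q$ or none do. Hence $P_x(\bar q)$ has a common value $P_A(\bar q)$ on any nonempty subset $A$ of a cell. If the strategy is accurate and $P_A(\bar q)>0$, then $A$ lies in a cube of edge $\epsilon$. Since a fixed seed allows at most $2^N$ response sequences, accuracy requires
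$$N\ge d\lambda. \tag{1}$$
We write $|A|$ for the volume of $A$.

## 3. Private Learner Strategies

Fix $0<2\epsilon<\delta<1$ and an integer $L\ge2$. The *cover number* $C_\delta(\mathcal E)$ is the least number of closed axis-parallel cubes of edge $\delta$ that cover $\mathcal E$. Define the information sets
$$\mathcal I(\bar q)=\{x:P_x(\bar q)>0\},\qquad \mathcal I_b(\bar q)=\{x:P_x(\bar q)\ge2^{-b}M(\bar q)\}.$$

**Definition 3.1.** An accurate strategy is *private* if $C_\delta(\mathcal I(\bar q))\ge L$ for every transcript. It is *$b$-robust* if $C_\delta(\mathcal I_b(\bar q))\ge L$ for every transcript.

The first notion is that of TXX. Let $N_b$ be the least length of a private strategy that uses $b$ bits. Let $\widetilde N_b$ be the least length of a $b$-robust strategy, with no limit on the seed. With $b$ bits, every positive probability is at least $2^{-b}$, so
$$\widetilde N_b\le N_b.$$

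Now consider the variant in Example 2, in which $\{x:P_x(\bar q)>\xi\}$ must have cover number at least $L$ for every transcript. If $2^{-b-1}\le\xi<2^{-b}$, its query complexity lies between $\widetilde N_{b+1}$ and $N_b$. Our theorems therefore cover this variant too.

## 4. Main Results

**Theorem 4.1 (One dimension).** *Let $d=1$ and $\delta\le1/L$, and set*
$$F=\log\frac1\epsilon+(L-1)\Big(\log\frac\delta\epsilon-b\Big)^+.$$
*Then*
$$F-4L\le\widetilde N_b\le N_b\le F+5L.$$
*If $\delta=1/L$ and $\delta/\epsilon=2^k$ for an integer $k$, then moreover*
$$Lk\le N_0\le Lk+L-1.$$

Thus a learner can keep the price of privacy at $O(L)$ queries if and only if she has $\log(\delta/\epsilon)-O(1)$ random bits.

**Theorem 4.2 (Higher dimensions).** *Fix integers $d\ge2$ and $1\le r\le d-1$, and set $F_r=d\lambda+(r\lambda-b)^+$.*

1. *If $L\le\lfloor1/\delta\rfloor^r$, then $N_b\le F_r+2d(1+1/\delta)$.*
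2. *For every $\gamma>0$ there is $K=K(d,\gamma)$ with the following property. If $r=1$, or if $L\ge K\delta^{1-r}$, then*
$$\widetilde N_b\ge F_r-\gamma\lambda$$
*for all $b$, provided that $\epsilon$ is small enough in terms of $d$, $\gamma$, and $\delta$.*

The upper bound uses only coordinate queries, whereas the lower bound allows all hyperplanes. Taking $b=0$ and $r=1$ gives the following.

**Corollary 4.3 (Deterministic learners).** *Fix $d$, $L\ge2$, and $\delta\le1/L$. Then*
$$\lim_{\epsilon\to0}\frac{N_0}{\log(1/\epsilon)}=\begin{cases}L,&d=1,\\ d+1,&d\ge2.\end{cases}$$

With unlimited randomness, the corresponding limit is $d$. Randomness therefore changes the leading term in every dimension.

## 5. Examples of Learner Strategies

Two strategies of TXX mark the ends of the scalar tradeoff.

**Strategy 1: Replicated Bisection.** The learner splits $[0,1)$ into $L$ equal parts, bisects the part containing $v^*$, and copies each query into the other parts. She uses no randomness and about $L\lambda$ queries. In the last case of Theorem 4.1, no deterministic strategy can save more than $L-1$ of her queries.

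**Strategy 2: Opportunistic Bisection.** The learner tests $L$ evenly spaced intervals of length $\epsilon$, called *guesses*, and then runs one bisection search. The search follows the responses if $v^*$ is outside the guesses, and follows the seed otherwise. She uses about $\lambda$ bits and at most about $\lambda+2L$ queries.

In both cases, a decoy must be able to generate any of about $1/\epsilon$ transcripts. The necessary bits come either from the seed or from queries that split the decoy. On the line, a query can split only one decoy. In higher dimensions, one hyperplane can split all of them.

## 6. Proof of the Upper Bounds

### 6.1 One Dimension: Hybrid Bisection

Let $a=\lfloor\log(1/(L\delta))\rfloor$ and $\delta'=2^{-a}/L$, so that $\delta\le\delta'<2\delta$. Let $k=\lceil\log(\delta'/\epsilon)\rceil$ and $\epsilon'=2^{-k}\delta'\le\epsilon$. By ignoring surplus bits, we may assume $b\le k$.

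*Phase 1: Open search.* Bisect $a$ times, to obtain an interval of length $L\delta'$. This phase is taken from Xu, Xu, and Yang (2021).

*Phase 2: Replicated search.* Split the interval into $L$ equal parts with $L-1$ queries, and run $k-b$ rounds of Replicated Bisection. This leaves $L$ translates, with spacing $\delta'$, of an interval of length $2^b\epsilon'$. The learner knows which one contains $v^*$. If $b=0$, she stops.

*Phase 3: Opportunistic search.* Divide the translates into *units* of length $\epsilon'$. The first unit of each translate is a guess, and $L$ queries test the guesses. Group the $L2^b$ units, from left to right, into $2^b$ batches of $L$ units. Select a batch by a binary search with $b$ queries, following the seed if $v^*$ lies in a guess and the responses otherwise. Finally, separate the units of that batch with $L-1$ queries.

The learner always identifies the unit containing $v^*$, so she is accurate.

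The transcript is determined by the translates and the selected batch. Every point of the guesses leads to the same translates, and selects the same batch under some seed. Hence $\mathcal I(\bar q)$ contains all the guesses; when $b=0$, these are the translates themselves. The guesses have total length $L\epsilon'$, and an interval of length $\delta\le\delta'$ covers at most $\epsilon'$ of it. The strategy is therefore private.

The number of queries is at most
$$a+k+(L-1)(k-b)+3L-2.$$
Since $a+k\le\lambda$ and $k<\log(\delta/\epsilon)+2$, this is at most $F+5L$. In the last case of Theorem 4.1, we have $a=b=0$, and the count is $Lk+L-1$. ∎

### 6.2 Higher Dimensions: Paired Bisection

Let $k=\lceil\lambda\rceil$ and $m=\lfloor1/\delta\rfloor$, and assume $b\le rk$. Let $\mathcal G=\bigcup_{i=0}^{m-1}[i/m,\ i/m+\epsilon)$.

*Phase 1: Guesses.* Bisect each of the last $d-r$ coordinates $k$ times, to obtain a box $W$ in those coordinates. With $2mr$ further queries, test whether the first $r$ coordinates lie in $\mathcal G^r$.

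*Phase 2: Paired search.* This phase has $rk$ rounds. A *main search* bisects $[0,1)^r$, with one query per round and $k$ rounds per coordinate. During the first $rk-b$ rounds, a *spare search* also makes one query per round, continuing the bisection of coordinate $d$ inside $W$.

In round $t$, one bit $w_t$ decides which half is kept in *both* searches. If the test in Phase 1 failed, $w_t$ is the response to the main query. If it succeeded, $w_t$ is the response to the spare query, or a seed bit in the last $b$ rounds.

Either the guesses or the main search locate the first $r$ coordinates, so the learner is accurate.

The transcript is determined by $W$ and $w$. Choose $u\in W$ whose last coordinate lies in the final interval of the spare search. Every point of $\mathcal G^r\times\{u\}$ produces $W$ and $w$ under a suitable seed. The set $\mathcal G^r$ has volume $(m\epsilon)^r$, and a cube of edge $\delta$ covers at most $\epsilon^r$ of it. Thus $C_\delta(\mathcal I(\bar q))\ge m^r\ge L$.

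The number of queries is $dk+(rk-b)+2mr$, which proves Part 1 of Theorem 4.2. ∎

## 7. Proof of the Lower Bound in One Dimension

Fix a $b$-robust strategy of length $N$. Divide $[0,1)$ into $m=\lceil1/\delta\rceil$ equal half-open *blocks*, and note that $\epsilon<\delta/2\le1/m\le\delta$. Given a transcript, let $n_B$ be the number of its queries in block $B$, and let $s(\bar q)$ be the number of blocks with $n_B\ge1$. Probabilities of sets of transcripts will refer to a uniformly distributed $v^*$.

### 7.1 Counting Queries within Blocks

**Lemma 7.1.** *Let $k\ge1$ be an integer. Every set $\mathcal Q$ of transcripts with probability at least $m2^k\epsilon$ contains a transcript $\bar q$ for which*
$$N\ge k+(L-1)(k-b+1-2^{-b})+(s(\bar q)-L)^+.$$

*Proof.* The queries of a transcript, taken in order, successively split each block $B$. This defines a binary tree with at most $n_B$ internal nodes. We call its leaves *pieces*, and write $\ell(J)$ for the depth of piece $J$.

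Fix a seed and a block. As $v^*$ ranges over the block, the pieces containing $v^*$ are the leaves of the learner's decision tree, restricted to the block and with non-splitting queries omitted. Piece $J$ has depth $\ell(J)$ in this tree too, so the weights $2^{-\ell(J)}$ sum to one, by Kraft's identity. Summing over blocks and averaging over seeds gives
$$\sum_{\bar q}\sum_JP_J(\bar q)2^{-\ell(J)}=m.$$
Accuracy gives
$$m2^k\epsilon\le\sum_{\bar q\in\mathcal Q}\sum_JP_J(\bar q)|J|\le\epsilon\sum_{\bar q\in\mathcal Q}\sum_JP_J(\bar q).$$
Consequently, some $\bar q\in\mathcal Q$ satisfies
$$\sum_Bc_B\ge0,\qquad\text{where } c_B=\sum_{J\subset B}\frac{P_J(\bar q)}{M(\bar q)}\big(1-2^{k-\ell(J)}\big). \tag{2}$$

Consider a subtree rooted at depth $k$. The sum of $1-2^{k-\ell(J)}$ over its leaves is the number of leaves minus one, which is its number of internal nodes. Leaves of depth less than $k$ contribute nonpositive terms, and at most $(n_B-k)^+$ internal nodes have depth $k$ or more. Therefore
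$$c_B\le(n_B-k)^+. \tag{3}$$

Put $\theta=k-b+1-2^{-b}$, so that $\theta\le k$. We claim that
$$c_B\le n_B-\theta\quad\text{whenever } B \text{ meets }\mathcal I_b(\bar q). \tag{4}$$
If $n_B\ge k$, this follows from (3). Otherwise, write $n_B=k-u$. All terms of $c_B$ are nonpositive, and one has weight at least $2^{-b}$. Since $2^i\ge i+1$ for every integer $i$,
$$c_B\le2^{-b}(1-2^u)\le2^{-b}-(u-b+1)=n_B-\theta.$$

Some block has $n_B\ge k$, since otherwise the sum in (2) would be negative. Apply (3) to this block. At least $L-1$ other blocks meet $\mathcal I_b(\bar q)$; apply (4) to exactly $L-1$ of them. For each remaining block, (3) gives $c_B\le n_B-\mathbb I(n_B\ge1)$. Adding these bounds and using $\sum_Bn_B=N$ proves the lemma. ∎

### 7.2 Completing the Proof of Theorem 4.1

If $\delta=1/L$ and $\delta/\epsilon=2^k$, take $\mathcal Q$ to be the set of all transcripts. With $b=0$, the lemma gives $N\ge Lk$.

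For the general case, we first show that $s(\bar q)>\log m-1$ with probability at least $1/2$. Fix a seed. Blocks are longer than $\epsilon$, so the learner must eventually query the block $B$ containing $v^*$. For each block queried before then, in order of first appearance, record whether it lies to the left or right of $B$. This string lets us replay the strategy up to its first query in $B$, so it determines $B$. If $s(\bar q)\le j$, the string has at most $j-1$ bits, and so there are fewer than $2^j$ possible blocks $B$. Taking $j=\lfloor\log m\rfloor-1$ proves the assertion.

Now set $k=\lfloor\log(1/(2m\epsilon))\rfloor$. Then $k>\lambda-\log m-2\ge\log(\delta/\epsilon)-3$. If $k\le0$ or $b\ge\log(\delta/\epsilon)$, the desired bound follows from (1). Otherwise, apply Lemma 7.1 to the transcripts with $s(\bar q)>\log m-1$:
$$N\ge k+\log m-1-L+(L-1)(k-b)\ge F-4L.\qquad∎$$

## 8. Proof of the Lower Bound in Higher Dimensions

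A hyperplane can serve the true value and many decoys at once, even at very different scales, so queries can no longer be assigned to separate regions. We instead measure how predictable the responses are. Section 8.1 shows that the responses of the true value, and those of every decoy, are hard to predict. Section 8.2 shows that two points cannot both be so unpredictable unless $N$ is large.

Let $p=d+1$. We identify a point $v$ with $(v,1)\in[-1,1]^p$, and regard each query as a linear functional on $\mathbb R^p$, positively scaled so that its largest coefficient has absolute value one. Then
$$\big|\{u\in[-1,1]^p:|h(u)|\le\alpha\}\big|\le2^p\alpha. \tag{5}$$

### 8.1 Predictors

A *predictor* is a randomized rule that sees the queries one at a time and guesses each response before seeing the next query. It is never told the responses. Let $\kappa(x\mid\bar q)$ be the probability that, when shown $\bar q$, it correctly guesses all the responses of the point $x$. This depends only on the cell of $x$.

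The next lemma adapts the standard no-hypercompression inequality (see Grünwald 2007).

**Lemma 8.1.** *For every accurate strategy and every predictor, there are a transcript $\bar q$ and a cell $A$ of $\bar q$, contained in a cube of edge $\epsilon$, such that*
$$|A|\ge2^{-N-2},\qquad\kappa(A\mid\bar q)\le4|A|,\qquad\max_{z\in\mathcal I_b(\bar q)}\kappa(z\mid\bar q)\le2^{b+2}(N+1)^d|A|.$$

*Proof.* Run the learner with the predictor's guesses in place of the responses. The probability that the transcript is $\bar q$ and the guesses are the responses of cell $A$ equals $P_A(\bar q)\kappa(A\mid\bar q)$. These events are disjoint, so
$$\sum_{\bar q,A}P_A(\bar q)\kappa(A\mid\bar q)\le1. \tag{6}$$

Now let $v^*$ be uniform, and let $A$ be its cell. The pair $(\bar q,A)$ has probability $P_A(\bar q)|A|$, so (6) gives $\mathbb E[\kappa(A\mid\bar q)/|A|]\le1$. For the predictor that tosses coins, this reads $\mathbb E[2^{-N}/|A|]\le1$.

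Let $\kappa^*(\bar q)$ be the maximum in the statement. It is attained on a cell $A'$ with $M(\bar q)\le2^bP_{A'}(\bar q)$. By (6) again,
$$\mathbb E[\kappa^*(\bar q)/|A|]\le(N+1)^d\sum_{\bar q}M(\bar q)\kappa^*(\bar q)\le2^b(N+1)^d.$$
By Markov's inequality, each of the three required inequalities fails with probability at most $1/4$. ∎

### 8.2 Predicting Two Points

The following proposition is the main step of the proof.

**Proposition 8.2.** *For every $\zeta>0$ there is $\eta\in(0,\zeta]$ such that, for all sufficiently large $N$, a single predictor has the following property. Let $\bar q=(h_1,\dots,h_N)$ be any sequence of queries, let $x,z\in[0,1)^d$, and let $S\subset\{1,\dots,N\}$ omit at most $\eta N$ indices. Put*
$$D=\big\{u\in[-1,1]^p:\ |h_t(u)|\le\max\{|h_t(x)|,|h_t(z)|\}\ \text{ for all }t\in S\big\}.$$
*Then*
$$\kappa(x\mid\bar q)\,\kappa(z\mid\bar q)\ge2^{-(1+\zeta)N}|D|.$$

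*Proof.* We construct rules for $x$ and for $z$ that rely on a short advice string. The predictor will choose its advice at random. One string instructs it to toss coins throughout, which suffices when $|D|\le2^{-N}$. We therefore assume $|D|>2^{-N}$. By (5),
$$2^{-N-p}<\max\{|h_t(x)|,|h_t(z)|\}\le p,\qquad t\in S. \tag{7}$$
Let $n=\lceil N^{1/4}\rceil$. Constants in $O(\cdot)$ depend only on $d$.

*Step 1: Assigning each query to one point.* For $t\in S$, let $\rho_t=\log(|h_t(z)|/|h_t(x)|)\in[-\infty,\infty]$. Among the $n$ windows $[in^2,(i+1)n^2)$, $0\le i<n$, choose one, $[a,a+n^2)$, that contains $\rho_t$ for at most $N/n$ indices. *Discard* these indices and those outside $S$, at most $2\eta N$ in total. Both rules toss coins on discarded queries.

A remaining query has *type $x$* if $\rho_t<a$, and *type $z$* otherwise. Multiply it by a power of two to obtain a functional $f_t$ whose absolute value at the point of its type lies in $(1/2,1]$. For a real parameter $j$, define
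$$g_t=f_t\ \text{ for type }x,\qquad g_t=2^jf_t\ \text{ for type }z.$$
Add the $p$ coordinate functionals to the list of $g$'s, with type $x$ and time $0$. If $j\in[a,a+n^2)$ and $z'=2^{-j}z$, then every $g$ in the list satisfies
$$|g(x)|\le1,\qquad|g(z')|\le1. \tag{8}$$
Moreover, $|g(x)|>1/2$ for queries of type $x$, and $|g(z')|>1/2$ for queries of type $z$.

*Step 2: A potential.* Let $\Phi_t(j)$ be the logarithm of the largest absolute determinant of $p$ functionals $g$ with times at most $t$. It is nondecreasing in $t$, and $\Phi_0=0$. For $j$ in the chosen window, (8) shows that every $g$ has absolute value at most one on $2^{-j}D$. Comparing volumes gives
$$2^{-\Phi_N(j)}\ge2^{-p(j+1)}|D|\ge2^{-O(n^3)}|D|. \tag{9}$$

For a linearly independent tuple, the logarithm of the absolute determinant is affine in $j$, with slope equal to its number of members of type $z$. Hence $\Phi_t$ is convex and piecewise affine, with at most $p$ breakpoints.

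Divide time into $\lceil N/n\rceil$ *epochs* of length at most $n$, and set $G=(p+1)n$. Call an epoch $(t,t']$ *good* if both $\Phi_t$ and $\Phi_{t'}$ are affine on $[j-G,j+G]$. Each epoch is bad for only $O(n)$ integers $j$. We can therefore fix an integer $j\in[a,a+n^2)$ for which only $O(N/n^2)$ epochs are bad.

For each epoch, write $\Delta=\Phi_{t'}(j)-\Phi_t(j)$. We claim that, on the undiscarded queries of a good epoch, the two rules can be given success probabilities whose product is at least
$$\tfrac12(8p)^{-p}\,2^{-n-\Delta}. \tag{10}$$
If $\Delta\ge n$, tossing coins achieves this. Steps 3 and 4 treat the case $\Delta<n$.

*Step 3: The two types use separate coordinates.* On $[j-G,j+G]$, the function $\Phi_{t'}-\Phi_t$ is nonnegative and affine with integer slope, and its value at the center is less than $G$. Its slope is therefore zero. Let $\sigma$ be the common slope of $\Phi_t$ and $\Phi_{t'}$.

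Consider a tuple with times at most $t'$ whose number of members of type $z$ differs from $\sigma$. Comparing it with $\Phi_{t'}$ at $j-G$ or $j+G$ shows that its absolute determinant at $j$ is at most $2^{\Phi_{t'}(j)-G}$. The same reasoning at time $t$ shows that a basis $\mathcal B$ attaining $\Phi_t(j)$ has exactly $\sigma$ members of type $z$.

Use the functionals in $\mathcal B$ as coordinates on $\mathbb R^p$. This divides all absolute determinants by $2^{\Phi_t(j)}$. By (8), the points $x$ and $z'$ have coordinates in $[-1,1]$.

Let $g$ have time at most $t'$. By Cramer's rule, its coefficient on a coordinate is, up to sign, the determinant obtained by substituting $g$ for that member of $\mathcal B$. Its coefficients are thus bounded in absolute value by $2^n$ on coordinates of its own type, and by $2^{n-G}=2^{-pn}$ on the others. Let $\tilde g$ be obtained by deleting the latter coefficients.

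Let $\mu_x$ be the largest absolute determinant of $p-\sigma$ such functionals $\tilde g$ of type $x$. Define $\mu_z$ likewise, using $\sigma$ functionals of type $z$. An empty determinant equals one, and $\mu_x,\mu_z\ge1$ because the coordinates themselves are available. Join the two maximizing tuples and restore the deleted coefficients. This changes the block-diagonal determinant by at most $p!\,2^{(p-1)n-pn}\le1$. Hence
$$\mu_x\mu_z\le2^\Delta+1\le2^{\Delta+1}. \tag{11}$$

*Step 4: The rules.* For a query of type $x$, we have $|g(x)-\tilde g(x)|\le p2^{-pn}\le1/8$. Thus $\tilde g(x)$ has the sign of $g(x)$, and $|\tilde g(x)|>3/8$. In particular, $g$ has a coefficient of its own type exceeding $3/(8p)>2^{-pn}$ in absolute value. The same holds for type $z$, with $z'$ in place of $x$. A rule that knows $\mathcal B$ can therefore read the type of each arriving query from its largest coefficient. It also knows $\tilde g$ up to a positive factor.

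At the start of the epoch, the rule for $x$ draws $w$ uniformly from $[-2,2]^{p-\sigma}$. It guesses according to the sign of $\tilde g(w)$ on queries of type $x$, and tosses a coin on queries of type $z$.

Let $\Pi\subset\mathbb R^{p-\sigma}$ be the parallelepiped on which all members of the tuple attaining $\mu_x$ have absolute value at most $1/(4p)$. By maximality and Cramer's rule, each $\tilde g$ of type $x$ is a combination of that tuple with coefficients in $[-1,1]$. (This is the barycentric spanner argument of Awerbuch and Kleinberg 2008.) So every such $\tilde g$, including each coordinate, has absolute value at most $1/4$ on $\Pi$.

Translate $\Pi$ by the vector of type-$x$ coordinates of $x$. The translate lies in the sampling cube, and every $w$ in it gives correct guesses on all queries of type $x$. It contains $w$ with probability $(8p)^{-(p-\sigma)}/\mu_x$.

The rule for $z$ is symmetric, and guesses all queries of type $z$ correctly with probability at least $(8p)^{-\sigma}/\mu_z$. The two rules together toss at most $n$ coins. With (11), this proves (10).

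*Step 5: Combining the epochs.* In a bad epoch both rules toss coins, which loses at most a factor $2^n$ relative to (10). Use independent randomness in different epochs. The increments $\Delta$ sum to $\Phi_N(j)$. Including the discarded queries and using (9), the product of the two overall success probabilities is at least
$$2^{-(1+4\eta+o(1))N}|D|.$$

The advice specifies which rule to use and which indices are discarded. For each epoch, it either says to toss coins or describes $\mathcal B$. A member of $\mathcal B$ is a coordinate functional or an *earlier* query multiplied by $2^e$, where $|e|\le2N$ by (7) and $a\le j<n^3$. Its index, type, and exponent take $O(\log N)$ bits.

The advice thus has at most $(H(2\eta)+o(1))N$ bits, where $H$ is the binary entropy and $\eta<1/4$. The predictor draws it uniformly, and tosses coins whenever the advice cannot be followed. This costs a factor $2^{-(2H(2\eta)+o(1))N}$ in the product. Choosing $\eta$ with $4\eta+2H(2\eta)<\zeta$ completes the proof. ∎

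### 8.3 Completing the Proof of Theorem 4.2

Fix a $b$-robust strategy of length $N$. By (1), $N$ is large when $\epsilon$ is small. Set $\zeta=\gamma/(4d^2)$, take $\eta$ and the predictor from Proposition 8.2, and take $\bar q$ and $A$ from Lemma 8.1.

By the theorem of John (1948), the closure of $A$ contains an ellipsoid $x+E$, with $E$ centered at the origin, and is contained in $x+dE$. Thus $x\in A$ and $|E|\ge d^{-d}|A|$. No query changes sign on $x+E$, so
$$|h_t(e,0)|\le|h_t(x)|,\qquad e\in E. \tag{12}$$
The same bound holds on the convex hull of $E\times\{0\}$ and $\pm(x,1)$, which has volume $2|E|/p$. By (5) and $|A|\ge2^{-N-2}$, we get $|h_t(x)|\ge2^{-2N}$ for large $N$.

Define $\alpha_t(z)=\max\{|h_t(x)|,|h_t(z)|\}$. Then $2^{-2N}\le\alpha_t(z)\le2^N$ for every point $z$.

**Claim 8.3.** *The cube $[0,1)^d$ can be partitioned into at most $K_0(d,\eta)$ classes so that, for any $z,z'$ in one class, $\alpha_t(z')\le2^{\eta N}\alpha_t(z)$ for all but at most $\eta N/d$ indices $t$.*

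*Proof.* We use the sampling argument of Dudley (1978). Call $\lfloor\log\alpha_t(z)/(\eta N)\rfloor$ the *level* of $z$ at $t$. It is determined by the membership of $z$ in at most $T=6/\eta+2$ halfspaces of the form $\{\pm h_t\ge2^{i\eta N}\}$.

Put $\tau=\eta/(2d)$. Suppose that $k\ge2$ points have levels that differ pairwise at more than $\tau N$ indices. A random sample of $s=\lceil2\ln k/\tau\rceil$ indices distinguishes all pairs with positive probability, since $\binom k2e^{-\tau s}<1$. Hence $k\le(sT+1)^d$, which bounds $k$ in terms of $d$ and $\eta$.

Take a maximal such family, and assign each point to a member from which its levels differ at no more than $\tau N$ indices. Two points of one class then have equal levels at all but at most $2\tau N$ indices. ∎

We next choose $z_1,\dots,z_r\in\mathcal I_b(\bar q)$ in a single class, each at Euclidean distance more than $\delta/2$ from the affine hull of $x$ and its predecessors.

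For $r=1$, this is possible because the cube of edge $\delta$ centered at $x$ does not cover $\mathcal I_b(\bar q)$. For $r\ge2$, some class meets $\mathcal I_b(\bar q)$ in a set of cover number at least $L/K_0$. On the other hand, the points of the unit cube within $\delta/2$ of an affine subspace of dimension at most $r-1$ have cover number at most $K_1\delta^{1-r}$, for some $K_1=K_1(d)$. If $K>K_0K_1$, the points can therefore be chosen one after another.

Let $S$ consist of the indices $t$ for which $\alpha_t(z_i)\le2^{\eta N}\alpha_t(z_1)$ for all $i$. It omits at most $\eta N$ indices. Let $D$ be the symmetric convex set that Proposition 8.2 associates with $x$, $z_1$, and $S$. It contains $\pm(x,1)$, the points $\pm2^{-\eta N}(z_i,1)$, and, by (12), the set $E\times\{0\}$.

Let $U\subset\mathbb R^d$ be the convex hull of the vectors $\pm2^{-\eta N-1}(z_i-x)$. By convexity, $D$ contains $U\times\{0\}$. It therefore contains the double cone with base $\frac12(E+U)\times\{0\}$ and apexes $\pm(x,1)$.

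Below, $c$ denotes a positive constant that depends only on $d$ and may vary between occurrences. By the choice of the $z_i$, the $r$-dimensional volume of $U$ is at least $c(2^{-\eta N}\delta)^r$. Since $E$ has diameter at most $\sqrt d\,\epsilon$, its projection orthogonal to $U$ has $(d-r)$-dimensional volume at least $c|E|/\epsilon^r$. Every fiber of $E+U$ over this projection contains a translate of $U$. Fubini's theorem gives
$$|D|\ge c\,2^{-r\eta N}(\delta/\epsilon)^r|A|.$$

Combining Lemma 8.1 with Proposition 8.2, and using $\zeta+r\eta\le d\zeta$, we obtain
$$2^{b+4}(N+1)^d|A|^2\ \ge\ \kappa(x\mid\bar q)\,\kappa(z_1\mid\bar q)\ \ge\ c\,2^{-(1+d\zeta)N}(\delta/\epsilon)^r|A|.$$
Since $|A|\le\epsilon^d$, this implies
$$(1+d\zeta)N+d\log(N+1)\ge(d+r)\lambda-b-O_{d,\delta}(1).$$

If $N\ge2d\lambda$, there is nothing to prove. Otherwise $d\zeta N\le\gamma\lambda/2$, and so $N\ge(d+r)\lambda-b-\gamma\lambda$ for small enough $\epsilon$. Together with (1), this proves Part 2 of Theorem 4.2. ∎

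## 9. Conclusions and Future Work

The additive price of privacy found by TXX requires a seed of about $\log(\delta/\epsilon)$ bits. It also requires an adversary who takes seriously explanations whose relative likelihood is of order $\epsilon/\delta$. On the line, each missing bit costs $L-1$ queries. In higher dimensions, over the range of Theorem 4.2, it costs one query, and the number of bits needed is proportional to the dimension that the decoys must span.

Some gaps remain. Theorem 4.1 does not identify the additive term of order $L$, and Theorem 4.2 is sharp only to first order. The latter also leaves open the transition ranges, where $L$ exceeds $\delta^{1-r}$ by only a constant factor, and the range $L>\lfloor1/\delta\rfloor^{d-1}$, where Paired Bisection has no spare coordinate. It would be interesting to know which coefficients between $d+r-1$ and $d+r$ occur in the transitions.
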